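\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}[prop]{Assumption}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{rem}[prop]{Remark}

\renewcommand{\theta}{\vartheta}
\renewcommand{\phi}{\varphi}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\1}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\IV}{\mathit{IV}}
\newcommand{\IQ}{\mathit{IQ}}

\title{A short proof of the central limit theorems for\\ volatility estimation in stochastic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bibinger and Trabs proved asymptotic normality of estimators based on squared time increments of a linear parabolic SPDE observed at a growing number of spatial points. We give a short, self-contained proof of their limit theorems. It rests on one inequality which compares the covariances of the increments with those of independent fractional Gaussian noises. The inequality treats the boundary, the spatial dependence and a time-dependent volatility together. It yields the bias, the asymptotic variance and the normal limit without spectral Riemann sums, a reduction to the stationary solution or mixing theory. We cover the estimator of the integrated volatility, its feasible version and the joint least squares estimator, under slightly weaker assumptions than the original ones.

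\medskip\noindent
\emph{Keywords:} high-frequency data, stochastic partial differential equation, realized volatility, heat kernel, Gaussian quadratic form.\quad \emph{MSC:} 62M10, 60H15, 60F05.
\end{abstract}

\section{Introduction}

\subsection{Overview}
Let $X$ be the mild solution of
\begin{equation}\label{spde}
\begin{gathered}
\mathrm dX_t(y)=\big(\theta_2\partial_y^2+\theta_1\partial_y+\theta_0\big)X_t(y)\dd t+\sigma_t\dd B_t(y),\qquad (t,y)\in[0,1]^2,\\
X_t(0)=X_t(1)=0,\qquad X_0=\xi,
\end{gathered}
\end{equation}
where $\theta_2>0$, $\theta_0,\theta_1\in\R$, the volatility $\sigma$ is deterministic, and $B$ is a cylindrical Brownian motion independent of $\xi$. The field is recorded at times $i/n$ and at $m$ sites $y_j$. The main result of \citet{BT}, henceforth BT, is that an average of rescaled realized volatilities estimates $\int_0^1\sigma_s^2\dd s$ at rate $\sqrt{mn}$ with a Gaussian limit, and that a least squares fit does the same when the differential operator is unknown. We show that these statements follow from a single covariance inequality with an elementary proof.

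\subsection{Literature}
BT evaluate moments through the Ornstein--Uhlenbeck coordinates of $X$ and verify the mixing-type conditions of \citet{PU}. \citet{BB} follow the same route. For a fixed number of sites, \citet{CH} use Malliavin calculus on an interval, and \citet{Chong} uses martingale approximations on the whole space, where he also allows for random volatility.

Two works are closest to ours. \citet[Prop.~3.1]{HT} prove, by diagonalization, that a signed sum of squares of Gaussian variables is asymptotically normal if the spectral norm of their covariance matrix is small relative to the standard deviation of the sum. They point out that this can replace the mixing argument of BT, and we adopt their idea. The criterion takes the variance and the norm as inputs and leaves the bias open. Their setting is the stationary solution with constant volatility, and they quote the theorem on time increments from BT. \citet{BT19} treat the equation on the real line with constant volatility. They express covariances by differences of integrated heat kernels and exploit square summability over pairs of sites, before applying mixing theory. Our covariance calculation is in this spirit.

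The remaining ingredients are classical. The link to fractional Brownian motion with Hurst index $1/4$ is made precise by \citet{LN}. That variations depend only on the short-time behavior of the heat kernel is stressed by \citet{PT}; see \citet[Rem.~2.1]{COT} for a recent use of the method of images in this context.

\subsection{Methodology}
We sum over the Fourier modes \emph{before} integrating in time. The covariance of two increments then becomes an integral of $\sigma^2$ against a finite difference of the Dirichlet heat kernel. In this integral we replace the kernel by its singular part and freeze the volatility. Both errors have the same majorant. The start at time zero needs no separate treatment, because it amounts to setting $\sigma_s=0$ for $s<0$.

On the diagonal, the resulting inequality bounds the bias. Squared and summed, it shows that the covariance matrix of all $mn$ increments is close to an explicit matrix in Frobenius norm. This gives both the asymptotic variance and the bound on the spectral norm.

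\subsection{Outline \& Contribution}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:vol} states the covariance inequality and the limit theorems for the volatility, which contain Theorems 3.3 and 3.4, Proposition 3.5 and Corollary 4.3 of BT. Section~\ref{sec:ls} gives their Theorem 4.2, with a correction to the printed covariance that is explained in Remark~\ref{rem}. All proofs are in Section~\ref{sec:proofs}.

The shortest earlier route known to us is the proof of BT with the criterion of Hildebrandt and Trabs in place of mixing. It still needs second-order expansions of oscillating Riemann sums (Lemmas 6.1--6.3 of BT), the reduction to stationarity (Lemma 6.4), a double spectral series for the variance (Proposition 6.5), and a second moment analysis for time-dependent $\sigma$ (Propositions 6.8 and 6.9). Our contribution is to replace all of these by Proposition~\ref{key} and a few lines on the initial value. Apart from textbook probability, we use only It\^o's isometry and Poisson summation for the Gaussian density.

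\section{Probabilistic structure and assumptions}\label{sec:model}
Put $\varkappa=\theta_1/\theta_2$, $c=\theta_1^2/(4\theta_2)-\theta_0$ and
\[
\phi_k(y)=\sqrt2\sin(\pi ky),\qquad \lambda_k=c+\pi^2\theta_2k^2,\qquad k\ge1.
\]
The operator in \eqref{spde} has eigenvalues $-\lambda_k$ and eigenfunctions $e^{-\varkappa y/2}\phi_k(y)$, which form an orthonormal basis of $L^2([0,1],e^{\varkappa y}\mathrm dy)$. As in BT, the coordinates $W^k$ of $B$ in this basis are independent standard Brownian motions. With $\xi_k$ the coordinates of $\xi$, the solution is
\begin{equation}\label{series}
X_t(y)=e^{-\varkappa y/2}\sum_{k\ge1}\phi_k(y)\Big(\int_0^te^{-\lambda_k(t-s)}\sigma_s\dd W^k_s+e^{-\lambda_kt}\xi_k\Big).
\end{equation}
The following assumptions are in force throughout. Under them, \eqref{series} converges in $L^2(\P)$ for every $(t,y)$.

\begin{ass}[Observations]\label{obs}
We observe $X_{i/n}(y_j)$ for $0\le i\le n$ and $1\le j\le m=m_n$. There are constants $\delta,c_0>0$ such that $\delta\le y_1<\dots<y_m\le1-\delta$ and $y_j-y_{j-1}\ge c_0/m$.
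\end{ass}

\begin{ass}[Initial value]\label{init}
Either the $\xi_k$ are centered and uncorrelated with $\sup_kk^2\E[\xi_k^2]<\infty$, or $\sum_kk^2\E[\xi_k^2]<\infty$.
\end{ass}

\begin{ass}[Volatility]\label{vola}
For some $\beta\in(1/2,3/4]$, the function $\sigma\not\equiv0$ is $\beta$-H\"older continuous on $[0,1]$ and $m=o(n^{2\beta-1})$. In particular, $m^2=o(n)$.
\end{ass}

These conditions are implied by those of BT. They require $m=O(n^\rho)$ for some $\rho<1/2$, so for constant $\sigma$ we may take $\beta=3/4$. For $\alpha$-H\"older $\sigma$ with $\alpha>1/2$ they require in addition $m=o(n^{2\alpha'-1})$ for some $\alpha'<\alpha$, and we may take $\beta=\min(\alpha,3/4)$. Fixed $m$ is always allowed. Assumption~\ref{init} is their Assumption 2.2 with independence relaxed and with $k^2$ written for $\lambda_k$. The two weights are equivalent when $\lambda_1>0$, which BT use implicitly and we do not need.

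We write $\Delta_iX=X_{i/n}-X_{(i-1)/n}$, $\IV=\int_0^1\sigma_s^2\dd s$ and $\IQ=\int_0^1\sigma_s^4\dd s$. The symbol $\lesssim$ hides constants which do not depend on $n$, on the sites, or on running indices and variables.

\section{Estimation of the integrated volatility}\label{sec:vol}
Split the normalized increments as
\[
(\pi\theta_2n)^{1/4}e^{\varkappa y/2}\Delta_iX(y)=G_i(y)+D_i(y),
\]
where $G$ comes from the stochastic integrals in \eqref{series} and $D$ from the $\xi_k$. Thus $G$ is centered Gaussian and independent of $D$. The autocovariance of fractional Gaussian noise with Hurst index $1/4$ is
\[
\gamma(r)=\tfrac12\big(|r+1|^{1/2}-2|r|^{1/2}+|r-1|^{1/2}\big),\qquad r\in\Z.
\]
It is $O(|r|^{-3/2})$ and hence summable. The constant $\Gamma\approx0.75$ of BT equals $\frac2\pi\sum_{r\in\Z}\gamma(r)^2$.

\begin{prop}\label{key}
For $1\le i\le i+r\le n$ and $y,z\in[\delta,1-\delta]$,
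\[
\Big|\E[G_i(y)G_{i+r}(z)]-\1_{\{y=z\}}\sigma_{i/n}^2\gamma(r)\Big|
\lesssim(1+r)^{\beta-3/2}\cdot
\begin{cases}i^{-\beta},&y=z,\\ (n|y-z|^2)^{-\beta},&y\ne z.\end{cases}
\]
\end{prop}

For known $\theta_1,\theta_2$, the estimators of BT are
\[
\hat\sigma_y^2=\sqrt{\frac{\pi\theta_2}{n}}\,e^{\varkappa y}\sum_{i=1}^n(\Delta_iX)^2(y)=\frac1n\sum_{i=1}^n\big(G_i(y)+D_i(y)\big)^2,
\qquad \hat\sigma_{n,m}^2=\frac1m\sum_{j=1}^m\hat\sigma^2_{y_j}.
\]
We state their limit theorem with weights, which will also serve in Section~\ref{sec:ls}.

\begin{thm}\label{clt}
Let $a_j=a_{n,j}$ be uniformly bounded real numbers with $m^{-1}\sum_{j=1}^ma_j^2\to A$. Then, as $n\to\infty$,
\begin{equation}\label{wclt}
\sqrt{\frac nm}\sum_{j=1}^ma_j\big(\hat\sigma_{y_j}^2-\IV\big)\xrightarrow{d}\mathcal N(0,A\,\pi\Gamma\,\IQ).
\end{equation}
In particular, $\sqrt{mn}\,(\hat\sigma_{n,m}^2-\IV)\xrightarrow{d}\mathcal N(0,\pi\Gamma\,\IQ)$. Moreover, $\E|\hat\sigma_y^2-\IV|\lesssim n^{-1/2}$ uniformly in $y\in[\delta,1-\delta]$.
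\end{thm}

For constant volatility, $\IV=\sigma^2$ and $\IQ=\sigma^4$. The feasible version holds without the fourth and eighth moments of $\xi$ assumed by BT.

\begin{cor}\label{feas}
The estimator $\tilde\sigma^4_{n,m}=\frac{\pi\theta_2}{3m}\sum_{j=1}^m\sum_{i=1}^ne^{2\varkappa y_j}(\Delta_iX)^4(y_j)$ converges to $\IQ$ in probability, and
\[
\sqrt{mn}\,(\pi\Gamma\tilde\sigma^4_{n,m})^{-1/2}\big(\hat\sigma_{n,m}^2-\IV\big)\xrightarrow{d}\mathcal N(0,1).
\]
\end{cor}

\section{Estimation with an unknown differential operator}\label{sec:ls}
The target is now $\eta=(\IV_0,\varkappa)^\top$ with $\IV_0=\IV/\sqrt{\theta_2}$. Following BT, put
\[
Z_j=\frac1{\sqrt n}\sum_{i=1}^n(\Delta_iX)^2(y_j),\qquad f_{(s,k)}(y)=\frac{s}{\sqrt\pi}e^{-ky}.
\]
Let $\hat\eta$ be a measurable minimizer of $\eta'\mapsto\sum_j(Z_j-f_{\eta'}(y_j))^2$ over $\Xi$, where $\Xi$ is $\R^2$ or any subset with $\eta$ in its interior. The proof shows that a minimizer exists with probability tending to one; otherwise $\hat\eta$ is arbitrary. With $\psi(y)=(1,-\IV_0\,y)^\top$, define
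\[
U_n=\frac1m\sum_{j=1}^me^{-4\varkappa y_j}\psi(y_j)\psi(y_j)^\top,\qquad
V_n=\frac1m\sum_{j=1}^me^{-2\varkappa y_j}\psi(y_j)\psi(y_j)^\top.
\]

\begin{thm}\label{ls}
Let $m\ge2$. The eigenvalues of $U_n$ and $V_n$ are bounded away from zero and infinity, and
\begin{equation}\label{lsclt}
\sqrt{mn}\;U_n^{-1/2}V_n(\hat\eta-\eta)\xrightarrow{d}\mathcal N\Big(0,\frac{\pi\Gamma}{\theta_2}\,\IQ\;I_2\Big).
\end{equation}
In particular, if $U_n\to U$ and $V_n\to V$, then
\[
\sqrt{mn}\,(\hat\eta-\eta)\xrightarrow{d}\mathcal N\Big(0,\frac{\pi\Gamma}{\theta_2}\,\IQ\;V^{-1}UV^{-1}\Big).
\]
\end{thm}

\begin{rem}\label{rem}\upshape
For equidistant sites with $y_1=\delta$, $y_m=1-\delta$ and $m\to\infty$, the limits are
\[
U=\frac1{1-2\delta}\int_\delta^{1-\delta}e^{-4\varkappa y}\psi(y)\psi(y)^\top\dd y,\qquad
V=\frac1{1-2\delta}\int_\delta^{1-\delta}e^{-2\varkappa y}\psi(y)\psi(y)^\top\dd y.
\]
The proof of BT arrives at the same averages $U_n,V_n$, but their Theorem 4.2 omits the factor $(1-2\delta)^{-1}$ in the limits. The covariance printed there should therefore be multiplied by $1-2\delta$. If the spacings are only comparable to $1/m$, the averages may have other limits or none. Statement \eqref{lsclt} covers all these designs.
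\end{rem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{key}}
Put $\chi=\1_{\{y=z\}}$. Let $d=|y-z|$ if $y\ne z$, and $d=1$ otherwise. We write $\nabla f(w)=f(w+1)-f(w)$.

\medskip\noindent\emph{Step 1: An exact formula.}
By \eqref{series},
\[
G_i(y)=(\pi\theta_2n)^{1/4}\sum_{k\ge1}\phi_k(y)\int_0^{i/n}h_k(i-ns)\,\sigma_s\dd W^k_s,\qquad
h_k(u)=e^{-\lambda_ku/n}-\1_{\{u>1\}}e^{-\lambda_k(u-1)/n}.
\]
For $u>0$ define
\[
\ell=\ell(u)=\1_{\{u>1\}}+\1_{\{u+r>1\}},\qquad w=w(u)=2u+r-\ell .
\]
Then $w>0$ and $u\le1+w$. There are three cases:
\begin{equation}\label{cases}
\begin{array}{lll}
u>1: & \ell=2, & w\in(r,\infty),\\
u\le1,\ r\ge1: & \ell=1, & w\in(r-1,r+1],\\
u\le1,\ r=0: & \ell=0, & w\in(0,2].
\end{array}
\end{equation}
In each case $h_k(u)h_k(u+r)=e^{-\lambda_kw/n}(e^{-\lambda_k/n}-1)^\ell$, which is the $\ell$-th difference of $v\mapsto e^{-\lambda_kv/n}$ at $w$. It\^o's isometry and the substitution $u=i-ns$ give
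\begin{equation}\label{exact}
\E[G_i(y)G_{i+r}(z)]=\int_0^i\sigma^2_{(i-u)/n}\nabla^\ell q(w)\dd u,\qquad
q(v)=\sqrt{\frac{\pi\theta_2}n}\sum_{k\ge1}e^{-\lambda_kv/n}\phi_k(y)\phi_k(z).
\end{equation}
Sum and integral may be exchanged by Cauchy--Schwarz, since $\sum_k\int_0^nh_k^2<\infty$.

The singular part of $q$ will turn out to be $\chi g$, where $g(v)=1/(2\sqrt v)$. This function satisfies
\begin{equation}\label{gamma}
\int_0^\infty\nabla^\ell g(w)\dd u=\gamma(r).
\end{equation}
Indeed, $g$ has the primitive $Q(v)=\sqrt v$. By \eqref{cases}, the range $u>1$ contributes $-\frac12\nabla^2Q(r)$. The range $u\le1$ contributes $\frac12(\nabla Q(r+1)-\nabla Q(r-1))$ if $r\ge1$, and $\frac12Q(2)$ if $r=0$. The sum is $\gamma(r)$ in both cases.

\medskip\noindent\emph{Step 2: The method of images.}
Poisson summation for the Gaussian density states that
\[
\sum_{k\in\Z}e^{-\pi^2k^2\tau}\cos(\pi kx)=\frac1{\sqrt{\pi\tau}}\sum_{\nu\in\Z}e^{-(x+2\nu)^2/(4\tau)},\qquad \tau>0,\ x\in\R.
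\]
Since $\phi_k(y)\phi_k(z)=\cos(\pi k(y-z))-\cos(\pi k(y+z))$, we obtain $q(v)=g(v)H(v/n)$ with
\[
H(t)=e^{-ct}\sum_{\nu\in\Z}\Big(e^{-(y-z+2\nu)^2/(4\theta_2t)}-e^{-(y+z+2\nu)^2/(4\theta_2t)}\Big).
\]
Let $p\in\{0,1,2\}$. The function $t^p\partial_t^pe^{-1/t}$ is bounded on $(0,\infty)$ and vanishes faster than any power at zero, so its modulus is $\lesssim t^\beta$. By scaling,
\[
\big|t^p\partial_t^pe^{-x^2/(4\theta_2t)}\big|\lesssim(t/x^2)^\beta,\qquad x\ne0.
\]
Apart from $y-z$, all points $x=y\pm z+2\nu$ satisfy $|x|\ge\delta(1+|\nu|)$. As $2\beta>1$, the sum of $|x|^{-2\beta}$ over the nonzero points is $\lesssim d^{-2\beta}$. The point $x=0$ occurs only for $y=z$ and contributes $e^{-ct}$, where $|t^p\partial_t^p(e^{-ct}-1)|\lesssim t$ on $(0,2]$. Leibniz' rule thus gives $|t^p\partial_t^p(H(t)-\chi)|\lesssim(t/d^2)^\beta$ on $(0,2]$. For $R=q-\chi g$ it follows that
\begin{equation}\label{R}
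|R^{(p)}(v)|\lesssim(nd^2)^{-\beta}v^{\beta-1/2-p},\qquad 0<v\le2n.
\end{equation}

\medskip\noindent\emph{Step 3: One majorant for both errors.}
Set $\sigma_s=0$ for $s<0$. By \eqref{exact} and \eqref{gamma}, the difference to be bounded equals
\begin{equation}\label{diff}
\int_0^i\sigma^2_{(i-u)/n}\nabla^\ell R(w)\dd u+\chi\int_0^\infty\big(\sigma^2_{(i-u)/n}-\sigma^2_{i/n}\big)\nabla^\ell g(w)\dd u .
\end{equation}
Using H\"older continuity and $i\le n$ for $u\le i$, and boundedness for $u>i$, we have
\[
\big|\sigma^2_{(i-u)/n}-\sigma^2_{i/n}\big|\lesssim(u/i)^\beta\le i^{-\beta}(1+w)^\beta\qquad\text{for all }u>0.
\]
Next, let $b\in\{0,\beta\}$ and suppose that $|f^{(p)}(v)|\lesssim v^{b-1/2-p}$ on $[w,w+\ell]$ for $p\le2$. Then
\[
|\nabla^\ell f(w)|\lesssim w^{-1/2}(1+w)^{b-\ell},
\]
by the triangle inequality if $w\le1$ and by the mean value theorem if $w>1$. We apply this to $g$ with $b=0$ and to $(nd^2)^\beta R$ with $b=\beta$. The latter is allowed by \eqref{R}, as $w+\ell=2u+r\le2n$ for $u\le i$. Hence the modulus of \eqref{diff} is at most a constant times
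\[
\big((nd^2)^{-\beta}+\chi\,i^{-\beta}\big)\int_0^\infty w^{-1/2}(1+w)^{\beta-\ell}\dd u .
\]
Each range in \eqref{cases} contributes $O((1+r)^{\beta-3/2})$ to this integral. For $y=z$ we have $(nd^2)^{-\beta}\le i^{-\beta}$, which completes the proof.\qed

\subsection{Proofs of Theorem~\ref{clt} and Corollary~\ref{feas}}
Let $N=mn$. We regard $G=(G_i(y_j))$ and $D=(D_i(y_j))$ as vectors in $\R^N$. Let $\Sigma$ be the covariance matrix of $G$, and let $M$ be the diagonal matrix with entry $a_j$ at index $(i,j)$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms.

\begin{proof}[Proof of Theorem~\ref{clt}]
The left-hand side of \eqref{wclt} equals
\begin{equation}\label{three}
\frac{G^\top MG-\E[G^\top MG]}{\sqrt N}
+\sqrt{\frac nm}\sum_{j=1}^ma_j\Big(\frac1n\sum_{i=1}^n\E[G_i(y_j)^2]-\IV\Big)
+\frac{2G^\top MD+D^\top MD}{\sqrt N}.
\end{equation}

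\noindent\emph{Step 1: The Gaussian term.}
Let $T$ be the symmetric matrix with entries
\[
T_{(i,j),(i',j')}=\1_{\{j=j'\}}\,\sigma^2_{\min(i,i')/n}\,\gamma(i-i').
\]
Its absolute row sums are bounded, so $\|T\|\lesssim1$ and $\|T\|_F\lesssim\sqrt N$. We square the inequality of Proposition~\ref{key} and sum. Since $1/2<\beta<1$ and $|y_j-y_{j'}|\ge c_0|j-j'|/m$,
\begin{equation}\label{frob}
\|\Sigma-T\|_F^2\lesssim m\sum_{i=1}^ni^{-2\beta}+n\sum_{j\ne j'}\Big(\frac{m^2}{n|j-j'|^2}\Big)^{2\beta}
\lesssim m+N\Big(\frac{m^2}n\Big)^{2\beta}=o(N).
\end{equation}
Consequently $\|\Sigma\|=o(\sqrt N)$ and $\|\Sigma\|_F\lesssim\sqrt N$. The eigenvalues $\mu_1,\dots,\mu_N$ of $N^{-1/2}\Sigma^{1/2}M\Sigma^{1/2}$ therefore satisfy $\max_I|\mu_I|\to0$. By \eqref{frob}, Cauchy--Schwarz and dominated convergence in $r$,
\begin{align*}
\sum_I\mu_I^2&=\frac1N\operatorname{tr}(M\Sigma M\Sigma)=\frac1N\operatorname{tr}(MTMT)+o(1)\\
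&=\Big(\frac1m\sum_{j=1}^ma_j^2\Big)\sum_{|r|<n}\gamma(r)^2\,\frac1n\sum_{i=1}^{n-|r|}\sigma_{i/n}^4+o(1)\longrightarrow\tfrac12A\,\pi\Gamma\,\IQ .
\end{align*}
We now diagonalize, as in \citet{HT}. The first term of \eqref{three} has the law of $\sum_I\mu_I(\zeta_I^2-1)$ with independent standard normal $\zeta_I$. Its characteristic function at a fixed $t$ is
\[
\prod_I\frac{e^{-\mathrm it\mu_I}}{\sqrt{1-2\mathrm it\mu_I}}=\exp\Big(-t^2\sum_I\mu_I^2\big(1+O(|\mu_I|)\big)\Big)\longrightarrow\exp\big(-\tfrac12t^2A\,\pi\Gamma\,\IQ\big).
\]

\noindent\emph{Step 2: The bias.}
Proposition~\ref{key} with $r=0$ gives $\E[G_i(y)^2]=\sigma^2_{i/n}+O(i^{-\beta})$. The average over $i$ is $\IV+O(n^{-\beta})$. So the second term of \eqref{three} is $O(\sqrt m\,n^{1/2-\beta})$, which tends to zero by Assumption~\ref{vola}.

\medskip\noindent\emph{Step 3: The initial value.}
We have $D_i(y)=(\pi\theta_2n)^{1/4}\sum_k\rho_{ik}\xi_k\phi_k(y)$ with $\rho_{ik}=e^{-\lambda_ki/n}-e^{-\lambda_k(i-1)/n}$. The functions $e^{-\lambda_kt}$ are monotone and uniformly bounded on $[0,1]$, so
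\[
\sum_i\rho_{ik}^2\le\max_i|\rho_{ik}|\sum_i|\rho_{ik}|\lesssim\min(1,k^2/n).
\]
Orthogonality in the first case of Assumption~\ref{init}, or Cauchy--Schwarz in the second, yields
\[
\sum_{i=1}^n\E[D_i(y)^2]\lesssim\sqrt n\sum_{i=1}^n\sum_{k\ge1}\frac{\rho_{ik}^2}{k^2}\lesssim\sqrt n\sum_{k\ge1}\min(k^{-2},n^{-1})\lesssim1 .
\]
Thus $\E|D|^2\lesssim m=o(\sqrt N)$. By independence,
\[
\E[(G^\top MD)^2]=\E[D^\top M\Sigma MD]\lesssim m\|\Sigma\|=o(N).
\]
Hence the third term of \eqref{three} tends to zero in $L^1$, and \eqref{wclt} follows.

Finally, take $m=1$ and $a_1=1$. The estimates above bound all three terms of \eqref{three} in $L^1$, uniformly in the site; the first has variance $2\|\Sigma\|_F^2/N$. This is the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{feas}]
With the $\ell^4$-norm $|\cdot|_4$ on $\R^N$ we have $\tilde\sigma^4_{n,m}=|G+D|_4^4/(3N)$. Since $|D|_4\le|D|=O_\P(\sqrt m)=o_\P(N^{1/4})$, it suffices to treat $|G|_4^4/(3N)$. Its mean $N^{-1}\sum_I\Sigma_{II}^2$ tends to $\IQ$ by Step 2. The Gaussian moment formula gives
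\[
\operatorname{Cov}(G_I^4,G_J^4)=72\,\Sigma_{II}\Sigma_{JJ}\Sigma_{IJ}^2+24\,\Sigma_{IJ}^4\lesssim\Sigma_{IJ}^2,
\]
so its variance is $\lesssim\|\Sigma\|_F^2/N^2\to0$. Slutsky's lemma gives the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{ls}}
We use the usual linearization of nonlinear least squares, cf.\ \citet{Jen}. Let $\langle\cdot,\cdot\rangle_m$ and $\|\cdot\|_m$ be the inner product and norm given by averaging over the sites. The regression errors are
\[
\varepsilon_j=Z_j-f_\eta(y_j)=(\pi\theta_2)^{-1/2}e^{-\varkappa y_j}\big(\hat\sigma^2_{y_j}-\IV\big).
\]
By Theorem~\ref{clt}, $\E\|\varepsilon\|_m\le\sum_j\E|\varepsilon_j|\lesssim m/\sqrt n\to0$.

\medskip\noindent\emph{Step 1: Consistency.}
Any function $F$ satisfies $|F|\le\sqrt3\,\|F\|_m$ at one of the first $\lceil m/3\rceil$ sites and at one of the last $\lceil m/3\rceil$ sites. Their indices differ by at least $(m-1)/3$, so the two sites are at least $c_0/6$ apart. The coefficients of an affine function are bounded by a constant times its maximal modulus at two such points. Taking $F=x^\top\psi$ with $x\in\R^2$ gives $|x|\lesssim\|x^\top\psi\|_m\lesssim|x|$, which proves the claim on the eigenvalues.

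Now take $F=f_{\eta'}-f_\eta$, and note that $f_\eta$ is bounded away from zero. If $\|F\|_m$ is below a small constant, then $f_{\eta'}>0$ and the affine function $\log f_{\eta'}-\log f_\eta$ is $O(\|F\|_m)$ at both sites. Hence $|\eta'-\eta|\lesssim\|F\|_m$. Every $\eta'$ that fits the data at least as well as $\eta$ has $\|F\|_m\le2\|\varepsilon\|_m=o_\P(1)$. So, with probability tending to one, all such $\eta'$ lie in any given closed ball around $\eta$ inside the interior of $\Xi$, and the minimum is attained there. In particular, $\hat\eta\to\eta$ in probability.

\medskip\noindent\emph{Step 2: Linearization.}
On this event the normal equation $\langle\dot f_{\hat\eta},\,\varepsilon+f_\eta-f_{\hat\eta}\rangle_m=0$ holds, where the dot denotes the gradient in the parameter. We have $\dot f_\eta(y)=\pi^{-1/2}e^{-\varkappa y}\psi(y)$. Expanding $f_{\hat\eta}$ and $\dot f_{\hat\eta}$ around $\eta$ gives
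\[
\pi\langle\dot f_\eta,\varepsilon\rangle_m=(V_n+E_n)(\hat\eta-\eta),\qquad\|E_n\|\lesssim|\hat\eta-\eta|+\|\varepsilon\|_m=o_\P(1).
\]
Therefore
\[
\sqrt{mn}\;U_n^{-1/2}(V_n+E_n)(\hat\eta-\eta)=\frac1{\sqrt{\theta_2}}\sqrt{\frac nm}\sum_{j=1}^me^{-2\varkappa y_j}U_n^{-1/2}\psi(y_j)\big(\hat\sigma^2_{y_j}-\IV\big).
\]
For $x\in\R^2$, the weights $a_j=e^{-2\varkappa y_j}x^\top U_n^{-1/2}\psi(y_j)$ are bounded and satisfy $m^{-1}\sum_ja_j^2=|x|^2$. By Theorem~\ref{clt} and the Cram\'er--Wold device, the right-hand side converges to the law in \eqref{lsclt}. The eigenvalue bounds then show that $\sqrt{mn}(\hat\eta-\eta)$ is tight, so $E_n$ may be dropped.\qed

\end{document}
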